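# On the Size of Capacity-Achieving Dictionaries for Constrained Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böcherer, Mathar, da Rocha and Pimentel attain the capacity of the $(j,k)$ run-length constraint by concatenating independent, identically distributed (IID) blocks from a finite dictionary. In this work, the reach of this method is determined for irreducible almost-finite-type constraints with unit weights and positive capacity. The blocks have finite mean length, and their concatenation may pass through a sliding-block filter. Let $\lambda_*$ be the largest modulus of an eigenvalue of the Shannon cover that is either positive and not the Perron eigenvalue, or has two independent eigenvectors; let $\lambda_*=0$ if there is none. It is shown that the exponential growth rates of capacity-achieving dictionaries have infimum $\ln\max\{1,\lambda_*\}$, and that a finite dictionary suffices if and only if $\lambda_*=0$. For $\lambda_*>1$ and a fixed filter window, the gap to capacity decays at best polynomially in the dictionary size. As an example, the results are applied to the charge constraint.

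## I. Introduction

This work is motivated by the approach to maxentropic input processes proposed in [1]. Its authors compare entropy rates with Shannon's combinatorial capacity $\mathsf C$ [2], and suggest exhibiting one process of rate $\mathsf C$ instead of solving an optimization problem. For the $(j,k)$ constraint, they draw IID blocks $y$ from a dictionary of $jk$ strings with probabilities $e^{-\mathsf C|y|}$, and no matrix is needed. They also warn that different sequences of blocks may spell the same string, which is then counted twice. We ask how large the dictionary must be for other constraints, and whether counting twice can help.

The systems generated by finite dictionaries are called renewal systems. They were studied up to conjugacy and flow equivalence in [3]–[5]. For finite dictionaries that do not count twice, spectral restrictions are known. Handelman [6] characterized the Perron numbers $\lambda$ that solve a finite equation $\sum_y\lambda^{-|y|}=1$ as those without another positive conjugate. Finite-to-one sliding-block maps restrict Jordan forms [7, Ch. 4] and are closely tied to dimension groups [8], [9]. These results do not cover infinite dictionaries, maps that lose entropy, or rates near capacity. In the other direction, every irreducible regular constraint is generated by a possibly infinite prefix code, see [10], but this does not say how sparse the code can be.

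We consider irreducible constraints of almost finite type [11] with unit weights and $\mathsf C>0$. This class contains the run-length and charge constraints. We allow any dictionary, any block probabilities with finite mean length, and any sliding-block filter, and we measure the entropy rate of the output. Our lower bounds therefore apply in particular to unfiltered IID processes as in [1]. Our general constructions use a filter, and we show by example that it is needed. With $\lambda_*$ as in the abstract, the results are the following.

1. The combinatorial capacities of the dictionaries that achieve $\mathsf C$ have infimum exactly $\ln\max\{1,\lambda_*\}$ (Theorem 1). This is our main result.
2. A finite dictionary achieves $\mathsf C$ if and only if $\lambda_*=0$. Doing so without counting twice requires a further arithmetic condition, which can fail (Theorem 2).
3. For $\lambda_*>1$, put $\gamma=\mathsf C/\ln\lambda_*-1$. With any fixed filter window, dictionaries of total length $N$ miss capacity by at least $N^{-4\gamma-o(1)}$. For each $\epsilon>0$, one fixed filter achieves a gap of at most $N^{-\gamma+\epsilon}$ for large $N$ (Theorem 3).

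The arithmetic half of Theorem 2 is close to what can be assembled from [6], [8], [9], and we include a direct proof for comparison. To our knowledge, the other statements are new.

Section II introduces the model. In Section III, we show that certain eigenvalues force long blocks. We construct matching dictionaries in Section IV and treat finite dictionaries in Section V.

## II. Constrained Systems and Dictionaries

### A. Constrained Systems

An irreducible regular constrained system $S$ is the set of labels of finite paths in a strongly connected, finite, labeled graph. The weight of a string $w$ is its length $|w|$. We use the following standard facts [12].

The smallest deterministic graph presenting $S$ is its *Shannon cover*. It is strongly connected and has a *synchronizing string* $\omega\in S$, meaning that all paths labeled $\omega$ end in the same state. Let $A$ be its adjacency matrix and $\lambda$ the Perron eigenvalue. Let $\eta$ and $\xi$ be positive left and right Perron eigenvectors with $\eta\xi=1$. Then $\mathsf C=\ln\lambda$.

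*Shannon's chain*, started in state $s$, follows a given path of length $n$ from $s$ to $s'$ with probability
$$\lambda^{-n}\xi_{s'}/\xi_s. \tag{1}$$
We write $\mathrm P_s$ for the law of its labels. The labels of the stationary chain have entropy rate $\mathsf C$.

The system is of *almost finite type* if there is a $D\ge0$ such that any two paths in the Shannon cover with the same label and the same final state coincide after their first $D$ edges. **Throughout, $S$ is irreducible and of almost finite type, and $\lambda>1$.**

**Definition 1.** A nonzero eigenvalue of $A$ is an *obstruction* if it is positive and different from $\lambda$, or if its geometric multiplicity is at least two. We denote by $\lambda_*$ the largest modulus of an obstruction, and put $\lambda_*=0$ if there is none.

The Perron–Frobenius theorem gives $\lambda_*<\lambda$.

> **Example 1: The charge constraint.** For $k\ge3$, let $S_k$ accept the strings over $\{+1,-1\}$ whose partial sums, including the empty sum, take at most $k$ values. Its Shannon cover is a line of $k$ states, and $D=0$. The eigenvalues $2\cos\frac{i\pi}{k+1}$, $1\le i\le k$, are simple. Thus
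> $$\lambda=2\cos\tfrac{\pi}{k+1},\qquad \lambda_*=2\cos\tfrac{2\pi}{k+1}.$$

### B. Dictionaries

A *dictionary* $\mathcal Y$ is a set of nonempty strings, called *blocks*, over some finite alphabet. Its combinatorial capacity is
$$Q(\mathcal Y)=\limsup_{n\to\infty}\frac1n\ln\bigl|\{y\in\mathcal Y:|y|\le n\}\bigr|.$$
For infinite $\mathcal Y$, this is the abscissa of convergence of the generating function $\sum_y e^{-|y|s}$. The *size* of a finite dictionary is $\sum_y|y|$.

Let $p$ be a positive probability mass function on $\mathcal Y$ with finite mean length $\ell$. We concatenate IID blocks to a stationary two-sided sequence. That is, the block covering position $0$ has law $|y|p(y)/\ell$ and a uniform offset, and all other blocks are independent with law $p$. A *filter of radius $r$* computes the output symbol $X_i$ by a fixed function of the symbols in positions $i-r,\dots,i+r$.

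**Definition 2.** A dictionary, a law $p$ and a filter form a *scheme* for $S$ if almost surely all finite substrings of the output $X$ belong to $S$. The *gap* $\Delta\ge0$ of the scheme is $\mathsf C$ minus the entropy rate of $X$. The scheme is *maxentropic* if $\Delta=0$. It *counts twice* if two different two-sided arrangements of blocks agree outside a finite interval and have the same output. Otherwise, it is *unambiguous*.

With the identity filter, a scheme is unambiguous exactly when $\mathcal Y$ is uniquely decodable. The process in [1, Example 5] is of this kind.

## III. The Relation Between Eigenvalues and Block Lengths

An output of nearly maximal entropy must reproduce the correlations of Shannon's chain. Before filtering, the only information that crosses a block boundary is the position of that boundary. We show that this is not enough to carry the correlation belonging to an obstruction.

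In this section, positive constants $c$ and the constants in $O(\cdot)$ depend only on $S$ and $r$. We write $\mathrm P[w]$ for the probability that $w$ occurs in $X$ at a given position. The first lemma is an effective uniqueness statement of the kind proved in [13].

**Lemma 1.** *Consider a scheme with gap $\Delta$, and let $W$ be a set of strings of length $n$.*

*(i) If all paths labeled $\alpha$ end in $s$, then $|\mathrm P[\alpha W]-\mathrm P[\alpha]\,\mathrm P_s[W]|\le\sqrt{n\Delta}$.*

*(ii) $\mathrm P[W]\le c|W|\lambda^{-n}+n\Delta$.*

*(iii) For each $\alpha\in S$ there is an $\epsilon>0$, depending only on $S$ and $\alpha$, such that $\Delta\le\epsilon$ implies $\mathrm P[\alpha]\ge\epsilon$.*

*Proof.* The output has the law of the labels of a stationary random path. To obtain one, choose a path with label $X$ measurably, average its law over shifts, and take a weak limit. This path has entropy rate at least $\mathsf C-\Delta$.

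Let $s_0$ be its state at time $0$. Let $\kappa$ be the Kullback–Leibler distance of the conditional law of the next $n$ edges, given the past edges, from the law (1) started in $s_0$. By stationarity, the terms involving $\xi$ cancel in expectation, so
$$\mathrm E[\kappa]\le n\ln\lambda-n(\mathsf C-\Delta)=n\Delta .$$
Pinsker's inequality and the variational formula for $\kappa$, applied to the indicator of $W$, give
$$\bigl|\mathrm P[W\mid\text{past}]-\mathrm P_{s_0}[W]\bigr|\le\sqrt\kappa,\qquad \mathrm P[W\mid\text{past}]\le\kappa+(e-1)\mathrm P_{s_0}[W].$$
Integrating the first inequality over the pasts whose label ends in $\alpha$ proves (i). Integrating the second and using (1) proves (ii).

For (iii), fix $n$ such that from every state some path of length $n$ has a label containing $\alpha$. Let $W$ consist of the strings of length $n$ that contain $\alpha$. Then
$$n\mathrm P[\alpha]\ge\mathrm P[W]\ge\min_s\mathrm P_s[W]-\sqrt{n\Delta},$$
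and the minimum is positive. ∎

For $\Delta=0$, the proof shows that $X$ is the label process of Shannon's stationary chain. The next lemma is the only place where almost finite type is used.

**Lemma 2.** *For each state $s$, there are a string $\alpha_s\in S$ beginning with $\omega$ and a set $W_s$ of equally long strings ending with $\omega$ such that all paths labeled $\alpha_s$ end in $s$ and, for all $n\ge0$,*
$$\bigl|\{(w,z):|w|=n,\ z\in W_{s'},\ \alpha_swz\in S\}\bigr|=A^{n+D}(s,s'). \tag{2}$$

*Proof.* Obtain $\alpha_s$ by continuing $\omega$ along a path to $s$. Let $z_s$ be a string that can be read from $s$ and ends with $\omega$. Let $W_s$ consist of the strings $uz_s$, where $u$ labels a path of length $D$ into $s$.

All paths labeled $uz_s$ have the same final state, and one of them is in $s$ after $D$ edges. Hence all of them are. Since the cover is deterministic, the pairs in (2) correspond bijectively to the paths of length $n+D$ from $s$ to $s'$. ∎

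Call a position a *boundary* if a block begins there. The probability that $n$ given consecutive positions contain no boundary is
$$\tau_n=\frac1\ell\sum_y p(y)\max\{|y|-n,0\}.$$
For $n\ge1$, put $T_n=\sum_{i+j=n-1}\tau_i\tau_j$. Since $\tau_0=1$ and $\tau_n$ is nonincreasing, we have $\tau_n\le T_n$ and $T_{n+1}\le2T_n$.

**Lemma 3.** *Every scheme with a filter of radius $r$ satisfies*
$$(\lambda_*/\lambda)^n\le c\,n^2\sqrt\Delta+c\,\ell\,T_n\qquad\text{for all }n\ge1. \tag{3}$$

*Proof.* We may assume $\lambda_*>0$. If $\Delta$ exceeds a fixed positive constant, (3) holds for large $c$. By Lemma 1(iii), we may therefore assume that all $\mathrm P[\alpha_s]$ are bounded below by a positive constant.

Let $F_s$ be the event that $\alpha_s$ occurs in $X$ and ends at position $-r-1$. Let $F'_{s',n}$ be the event that a string from $W_{s'}$ begins at position $n+r$. Define the matrix $\Gamma_n(s,s')=\mathrm P[F_s\cap F'_{s',n}]$ for $n\ge0$. We evaluate it in two ways.

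First, (1), (2) and Lemma 1(i) give
$$\Gamma_n(s,s')=\frac{\mathrm P[\alpha_s]}{\xi_s}\,\lambda^{-n}A^{n+2r+D}(s,s')\,\zeta_{s'}+O\bigl(\sqrt{(n+1)\Delta}\bigr), \tag{4}$$
where the numbers $\zeta_{s'}>0$ depend only on $S$ and $r$.

Second, $F_s$ depends only on the unfiltered symbols in negative positions, and $F'_{s',n}$ only on those from position $n$ on. We split according to the first and the last boundary in $\{0,\dots,n\}$. With $g(t)=\sum_yp(y)t^{|y|}=\sum_ng_nt^n$, this yields the identity of formal power series
$$\sum_{n\ge0}\Gamma_nt^n=d(t)+\frac{a(t)b(t)}{1-g(t)}. \tag{5}$$
Here $d$ is a matrix, $a$ is a column and $b$ is a row, with the following coefficients.

- $d_n(s,s')$ is the probability that $F_s\cap F'_{s',n}$ occurs with no boundary in $\{0,\dots,n\}$.
- $a_n(s)$ is the probability that $F_s$ occurs and the first nonnegative boundary is $n$.
- $b_n(s')$ is the probability, given a boundary at $0$, that $F'_{s',n}$ occurs with no boundary in $\{1,\dots,n\}$.

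A boundary at $0$ has probability $1/\ell$. Hence, entrywise,
$$d_n\le\tau_n,\qquad a_n\le\tau_n,\qquad b_n\le\sum_{j>n}g_j\le\ell\tau_n. \tag{6}$$

Let $\mu$ be an obstruction of modulus $\lambda_*$, and put $\theta=\mu/\lambda$. Let the rows of a matrix $\Xi$ be one left eigenvector for $\mu$ if $\mu$ is positive, and two independent ones otherwise. Choose $\Xi'$ with $\Xi\,\Xi'=\mu^{-2r-D}I$. Multiply (4) and (5) on the left by $\Xi\operatorname{diag}(\xi_s/\mathrm P[\alpha_s])$ and on the right by $\operatorname{diag}(1/\zeta_{s'})\,\Xi'$. Both factors are bounded, so we obtain
$$\frac{I}{1-\theta t}-f(t)=\frac{\hat a(t)\hat b(t)}{1-g(t)}, \tag{7}$$
where $\hat a$ is a column, $\hat b$ is a row, and
$$f_n=O\bigl(\tau_n+\sqrt{(n+1)\Delta}\bigr),\qquad\hat a_n=O(\tau_n),\qquad\hat b_n=O(\ell\tau_n).$$

Suppose that $\mu$ is positive. Then $0<\theta<1$, and (7) is the scalar identity
$$\frac{g-1}{1-\theta t}=(g-1)f-\hat a\hat b.$$
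By (6), the coefficient of $t^n$ on the right is $O(\ell T_n+\sqrt{n\Delta})$. On the left, it is
$$\sum_{j=1}^ng_j\theta^{n-j}-\theta^n\ \ge\ (1-\theta)\theta^{n-1}-\ell\tau_n .$$
This proves (3) in this case.

Otherwise, (7) is an identity of $2\times2$ matrices whose right-hand side has determinant zero. Expanding the determinant on the left gives
$$\frac1{1-\theta t}=\operatorname{tr}f-(1-\theta t)\det f.$$
The coefficient of $t^n$ is $\theta^n$ on the left and $O(T_n+n^2\sqrt\Delta)$ on the right. Since $\ell\ge1$, (3) follows. ∎

## IV. Maxentropic Schemes

We now show that the obstructions are the only cause of exponentially large dictionaries. The idea is to stop Shannon's chain so that its final state is independent of its initial state and of the elapsed time. Such regeneration is familiar from Nummelin's splitting [14]. Our task is to make it happen as quickly as $\lambda_*$ permits.

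Let $h$ be the period of $A$, and let $A_0$ be the diagonal block of $A^h$ belonging to one fixed cyclic class. It is the primitive adjacency matrix of a deterministic graph whose edges are paths of length $h$. For $\mu\ne0$, restriction to the class identifies the $\mu$-eigenspace of $A$ with the $\mu^h$-eigenspace of $A_0$. Passing to $A_0$ therefore replaces $\lambda$ and $\lambda_*$ by $\lambda^h$ and $\lambda_*^h$.

A scheme for the new graph becomes a scheme for $S$ when each symbol is written out as $h$ symbols. This divides $Q$ and the entropy rate by $h$ and preserves unambiguity. Lemmas 4–6 use only determinism and primitivity, so in these lemmas we assume that $A=A_0$ is primitive. In particular, $\lambda^{-n}A^n\to\xi\eta$.

### A. Stopping Schedules

Let $\delta_s$ denote the unit row vector of state $s$.

**Definition 3.** A *schedule* of horizon $M$ consists of a positive row vector $v$ and numbers $u_{s,n}\ge0$ such that all the vectors
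$$x_{s,0}=\delta_s,\qquad x_{s,n}=x_{s,n-1}A-u_{s,n}v\quad(1\le n\le M) \tag{8}$$
are nonnegative. Its *remainder* is the matrix $K$ with rows $x_{s,M}$. The schedule is *integral* if $v$ and all $u_{s,n}$ are integral.

One should think of $x_{s,n}$ as counting, by final state, the paths from $s$ that have not been stopped. The next lemma adapts the classical criterion for controllability with nonnegative inputs [15].

**Lemma 4.** *Let $\lambda_*<\beta<\lambda$. Let $V$ be the real invariant space of row vectors belonging to the eigenvalues of modulus at least $\beta$, and let $\Pi$ be the spectral projection onto $V$.*

*(i) There is a positive integer vector $v$ such that the vectors $vA^j\Pi$, $j\ge0$, span $V$.*

*(ii) For any $v$ with this spanning property and $v\xi>0$, there is a $J$ such that $\eta$ is an interior point, relative to $V$, of the convex cone generated by $vA^j\Pi$, $0\le j<J$.*

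*Proof.* All eigenvalues on $V$ have geometric multiplicity one, so $V$ has a cyclic vector. The vectors $v$ without the spanning property thus form a proper algebraic set. Such a set cannot contain all positive integer vectors, which proves (i).

Suppose that $\eta$ is not interior to the cone generated by all $vA^j\Pi$. Then some nonzero linear functional $\psi$ on $V$ satisfies $\psi(vA^j\Pi)\ge0\ge\psi(\eta)$ for all $j$. Since $\lambda^{-j}vA^j\Pi\to(v\xi)\eta$, we have $\psi(\eta)=0$.

The rational series $\sum_j\psi(vA^j\Pi)t^j$ therefore has nonnegative coefficients and no pole at $1/\lambda$. It is not a polynomial: $A$ is invertible on $V$, so every tail of the sequence $vA^j\Pi$ spans $V$. By Pringsheim's theorem, the series has a positive pole. The reciprocal of this pole is an obstruction of modulus at least $\beta$, a contradiction.

Hence the cone contains a full-dimensional simplex with $\eta$ in its interior. Finitely many generators suffice to represent its vertices, which proves (ii). ∎

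**Definition 4.** An integer matrix $A$ is *integrally cyclic* if there is an integer row vector $v$ such that the rows of some power of $A$ are integer combinations of $v,vA,vA^2,\dots$

**Lemma 5.**

*(i) If $\lambda_*=0$, there is a schedule with $K=0$.*

*(ii) If in addition $A$ is integrally cyclic, there is an integral schedule with $K=0$.*

*(iii) If $\max\{1,\lambda_*\}<\beta<\lambda$, there are integral schedules of every large horizon $M$ with $K=O(\beta^M)$. The constant does not depend on $M$.*

*Proof.* We first relax the sign conditions. Suppose that (8) is run with $u_{s,n}\ge0$, and that for some $i$,
$$vA^i>0\quad\text{and}\quad x_{s,n}A^i\ge0\ \text{ for all }s,n. \tag{9}$$
Wait $i$ steps, and then use the same coefficients with $vA^i$ in place of $v$. This gives a schedule of horizon $M+i$ whose remainder has rows $x_{s,M}A^i$. It therefore suffices to achieve (9).

(i) Choose $\beta>0$ below the modulus of every nonzero eigenvalue. Then $V$ is the row space of $A^k$, where $k$ is the number of states. Take $v$ from Lemma 4(i) and replace it by $vA^k\in V$. Since $\lambda^{-M}\delta_sA^M\to\xi_s\eta$, Lemma 4(ii) gives, for large $M$,
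$$\delta_sA^M=\sum_{j<J}u_{s,M-j}\,vA^j \tag{10}$$
with nonnegative coefficients. Set the other coefficients to zero. Then $x_{s,M}=0$, and consequently
$$x_{s,n}A^{M-n}=\sum_{n'>n}u_{s,n'}\,vA^{M-n'}.$$
As $v\xi>0$, the vector $vA^i$ is positive for all large $i$, and (9) follows.

(ii) Take $v$ from Definition 4. We have $v\xi\ne0$, since no row of a power of $A$ is orthogonal to $\xi$. Replace $v$ by $\pm vA^k$ so that $v\in V$ and $v\xi>0$. The lattice $\Lambda$ generated by the $vA^j$ contains the rows of all large powers of $A$, so Lemma 4(ii) applies. Take $J\ge k$. By the Cayley–Hamilton theorem, the $vA^j$ with $j<J$ generate $\Lambda$.

Only finitely many points of $\Lambda$ are combinations of these generators with real coefficients in $[0,1)$. Choose an integer $q\ge0$ such that each of these points is also an integer combination with coefficients at least $-q$. For large $M$, the vector $\delta_sA^M-q\sum_{j<J}vA^j$ lies in the cone. So (10) has a real solution with all coefficients at least $q$. Round them down, and rewrite the leftover lattice point as just described. This solves (10) in nonnegative integers, and we conclude as in (i).

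(iii) Take a positive integer vector $v$ and a number $J$ from Lemma 4. Fix $s$ and omit it from the subscripts. Choose $\epsilon>0$ so small that $(\lambda^J-\beta^J)\eta+zA^J$ lies in the cone whenever $z\in V$ and $\|z\|\le\epsilon$.

For a large $m$, set $u_1=\dots=u_m=0$, $\sigma=\xi_s\lambda^m$ and $n_i=m+iJ$. We choose the further coefficients so that, for all $i\ge0$,
$$x_{n_i}\Pi=\sigma\beta^{iJ}\eta+z_i,\qquad\|z_i\|\le\epsilon\sigma,\qquad z_i\xi\ge0. \tag{11}$$
For $i=0$, this holds when $m$ is large. Given (11), and since $\beta>1$, we can write
$$x_{n_i}\Pi A^J-\sigma\beta^{(i+1)J}\eta=\sum_{j<J}\rho_j\,vA^j\Pi,\qquad\rho_j\ge0. \tag{12}$$
Put $u_{n_{i+1}-j}=\lfloor\rho_j\rfloor$. Then
$$z_{i+1}=\sum_{j<J}(\rho_j-\lfloor\rho_j\rfloor)\,vA^j\Pi.$$
This vector satisfies $z_{i+1}\xi\ge0$ and is bounded independently of $i$ and $m$. So (11) persists if $m$ is large. We now fix $m$.

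Multiplying (12) by $\xi$ shows that $u_n=O(\beta^n)$, and hence $x_n\Pi=O(\beta^n)$. On the complementary invariant space, $A$ has spectral radius less than $\beta$, so (8) also gives $x_n(I-\Pi)=O(\beta^n)$.

On the other hand, $x_{n_i}\xi\ge\sigma\beta^{iJ}$ and $x_{n-1}\xi\ge x_n\xi/\lambda$. Thus $x_n\xi$ is at least a positive constant times $\beta^n$, and the vectors $x_n/(x_n\xi)$ are bounded. Since $\lambda^{-i}A^i\to\xi\eta$, a single $i$ satisfies (9) for all $n$ and $s$. Truncating at any large horizon proves the claim. ∎

### B. From Schedules to Dictionaries

**Lemma 6.**

*(i) A schedule with $K=0$ yields a maxentropic scheme with a finite dictionary.*

*(ii) An integral schedule with $K\xi<\lambda^M\xi$ entrywise yields an unambiguous maxentropic scheme with $p(y)=\lambda^{-|y|}$ and*
$$Q(\mathcal Y)\le\frac1M\ln\max\{1,\|K\|\},$$
*where $\|K\|$ is the largest row sum. The dictionary is finite if $K=0$.*

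*Proof.* In both cases, we show that IID blocks laid down from position $0$ on produce the labels of Shannon's chain with a random initial state. Averaging over shifts then shows that the stationary scheme is maxentropic.

(i) Start the chain in $s$. If it reaches $s'$ at time $n$ and has not yet been stopped, stop it with probability $u_{s,n}v_{s'}/(x_{s,n-1}A)_{s'}$. By (1), (8) and induction, the probability of being in $s'$ and still running after step $n$ is $\lambda^{-n}(x_{s,n})_{s'}\xi_{s'}/\xi_s$. So the chain stops by time $M$. It stops at time $n$ in state $s'$ with probability
$$\lambda^{-n}u_{s,n}v_{s'}\xi_{s'}/\xi_s=q_s(n)\,\nu(s'),\qquad \nu(s')=\frac{v_{s'}\xi_{s'}}{v\xi},$$
where $q_s$ is the law of the stopping time.

Start with law $\nu$ and restart the rule after each stop. The pairs $(s_l,n_l)$ of initial state and duration of the successive segments are then IID. Given these pairs, the segments are independent, and the law of the $l$th depends only on $(s_l,n_l,s_{l+1})$.

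Let a block consist of such a pair $(s,n)$ together with, for every $s'$, one path sampled from the law belonging to $(s,n,s')$. There are finitely many blocks. Spell the block $y$ as $(y,1)\cdots(y,n)$. A filter of radius $M$ reads $s'$ from the next block and outputs the label of the corresponding path. This output has the required law.

(ii) Let $s(1),\dots,s(m)$ be a list in which each state $s'$ appears $v_{s'}$ times. A *bundle* is a list of $m$ distinct paths with a common initial state and a common length, the $j$th of which ends in $s(j)$.

For each $s$, grow the tree of paths from $s$. At depth $n$, remove $u_{s,n}$ disjoint bundles and extend only the other paths. This is possible by (8). The paths left at depth $M$ are called *residual* and are counted by $K$. Every infinite path from $s$ begins with exactly one bundle member or residual path of this tree.

A block consists of an index $j$, a possibly empty chain of residual paths starting in $s(j)$, and a bundle of the tree rooted at the end of that chain. Its length is the length of the chain plus that of the bundle. We spell it over a finite alphabet by naming, at each position, the current residual path or bundle and the offset in it. The first symbol also carries $j$.

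A filter of radius $M$ outputs the labels of the residual paths, followed by the label of member $j'$ of the bundle. Here $j'$ is the index of the next block.

Draw $j_1$ with probability $\xi_{s(j_1)}/(v\xi)$ and run Shannon's chain from $s(j_1)$. Since $K\xi<\lambda^M\xi$, the number of consecutive residual paths has a geometric tail. The path therefore parses, almost surely and uniquely, into blocks of finite mean length. By (1), the first $l$ blocks are $y_1,\dots,y_l$ and the next index is $j'$ with probability
$$\lambda^{-|y_1|-\dots-|y_l|}\,\frac{\xi_{s(j')}}{v\xi}.$$
Summing over $j'$ shows that the blocks are IID with $p(y)=\lambda^{-|y|}$.

One boundary, its index, and the subsequent output determine the path and hence all subsequent blocks. So the scheme is unambiguous. Finally, a block with $i$ residual paths is longer than $iM$, and there are $O(\|K\|^i)$ such blocks. ∎

We can now prove our main result.

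**Theorem 1.** *Let $S$ be irreducible and of almost finite type, with $\mathsf C>0$. Over all maxentropic schemes for $S$,*
$$\inf Q(\mathcal Y)=\ln\max\{1,\lambda_*\}.$$
*The infimum is the same over the unambiguous maxentropic schemes with $p(y)=e^{-\mathsf C|y|}$.*

*Proof.* Let $\max\{1,\lambda_*\}<\beta<\lambda$. For large $M$, the schedules of Lemma 5(iii) satisfy the hypothesis of Lemma 6(ii). They give schemes of the stated kind with $Q(\mathcal Y)\le\ln\beta+O(1/M)$. This proves the upper bound.

Conversely, consider any maxentropic scheme. The block $y$ begins at position $0$ with probability $p(y)/\ell$, and it then determines at least $|y|-2r$ consecutive output symbols. Lemma 1(ii) gives $p(y)\le c\,\ell\lambda^{-|y|}$. Hence, with a constant that may depend on the scheme and on $\beta$,
$$\tau_n=O\bigl((\beta/\lambda)^n\bigr)\qquad\text{whenever }e^{Q(\mathcal Y)}<\beta<\lambda. \tag{13}$$
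Lemma 3 now yields $\lambda_*^n=O(n\beta^n)$, so every such $\beta$ is at least $\lambda_*$. Thus $e^{Q(\mathcal Y)}\ge\lambda_*$. Also, $Q(\mathcal Y)\ge0$ by definition. ∎

> **Example 2: Dictionaries for $S_k$.** Let $k\ge5$ be odd. The excursions of Shannon's chain from the middle state form a maxentropic scheme with the identity filter. They stay in a line of $(k-1)/2$ states, whose Perron eigenvalue is $2\cos\frac{2\pi}{k+1}=\lambda_*$. This dictionary attains the infimum. Neither filtering nor counting twice can lower its growth rate.
>
> For even $k\ge6$, a filter is needed to approach the infimum. With the identity filter, every block has sum zero, because it can be repeated. A maxentropic output visits all $k$ levels, so all its boundaries lie at one fixed state. At least $k/2$ states lie on one side of that state. By (1), $\tau_n\ge c(\lambda'/\lambda)^n$ with $\lambda'=2\cos\frac{2\pi}{k+2}$. Now (13) gives $Q(\mathcal Y)\ge\ln\lambda'>\ln\lambda_*>0$.

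## V. Finite Dictionaries

We first identify what a finite dictionary loses by not counting twice. The semigroup argument in the next proof is a standard one from the theory of codes [16, Ch. 9].

**Lemma 7.** *If $S$ has an unambiguous maxentropic scheme with a finite dictionary, then $A_0$ is integrally cyclic.*

*Proof.* We may take $r\ge1$. Form a graph with one cycle for each block, all cycles meeting in one central vertex. Form a second graph whose states and edges are the paths of lengths $2r$ and $2r+1$ in the first, and label its edges by the filter output. Let $B$ be its adjacency matrix, and let $B_w$ be the matrix counting its paths labeled $w$. By unambiguity, $B_w$ has entries $0$ and $1$. By Definition 2 and Lemma 1(iii), $B_w\ne0$ exactly when $w\in S$.

Since $\omega$ is synchronizing, the matrices $B_{\omega w}$ with $\omega w\omega\in S$ form a finite semigroup $\mathcal B$ of nonzero matrices. Let $E$ be an idempotent in its minimal ideal, so that $E\mathcal BE$ is a group with identity $E$. Let $E_1$ consist of the columns, and $E_2$ of the rows, of $E$ whose index $i$ has $E(i,i)=1$. We claim that
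$$E_1E_2=E,\qquad E_2E_1=I.$$
If $E(i,j)=1$, the graph of $E$ has arbitrarily long paths from $i$ to $j$. Such a path repeats a vertex, and this vertex has diagonal entry $1$. Hence $E\le E_1E_2\le E^2=E$. Next, if $i\ne j$ both have diagonal entry $1$, then $E(i,j)=1$ would force $E^2(i,j)\ge2$. This proves the claim.

It follows that $Z\mapsto E_2ZE_1$ maps $E\mathcal BE$ to a group of nonnegative integer matrices with identity $I$. These must be permutation matrices. So $E_2B_{\omega w}E_1$ is a permutation matrix if $\omega w\omega\in S$. It is zero otherwise, because $E$ has $B_\omega$ as a left factor. Its first row sum is therefore the indicator of $\omega w\omega\in S$. Inserting this indicator in (2) gives nonnegative integer matrices $R,R'$ with
$$A^{n+D}=RB^nR'\qquad(n\ge0).$$

As in (5), split the paths counted by $B^n$ at their first and last central visits between the initial and the final window. Paths without such a visit have bounded length. Thus $\sum_nB^nt^n$ is a polynomial matrix plus a matrix of rank at most one over $\mathbb Q(t)$, both with nonnegative integer coefficients. The same then holds for $(I-tA)^{-1}$.

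In the diagonal block belonging to $A_0$, only powers of $t^h$ occur. By nonnegativity, this is true of both summands. Hence there is an integer polynomial matrix $d(t)$ for which $(I-tA_0)^{-1}-d(t)$ has rank at most one. Multiplying by $I-tA_0$, we get
$$I-d(t)(I-tA_0)=u(t)v(t)$$
with a column $u$ and a row $v$. Since $\mathbb Z[t]$ has unique factorization, both can be taken over $\mathbb Z[t]$: let $v$ be a nonzero row of the left-hand side divided by the greatest common divisor of its entries.

For large $m$, apply the map $\sum_jZ_jt^j\mapsto\sum_jZ_jA_0^{2m-j}$. It annihilates $d(t)(I-tA_0)$ and leaves
$$A_0^{2m}=\sum_iu_i\Bigl(\sum_jv_jA_0^{m-j}\Bigr)A_0^{m-i}.$$
The vector in parentheses satisfies Definition 4. ∎

**Theorem 2.** *Let $S$ be irreducible and of almost finite type, with $\mathsf C>0$.*

*(i) There is a maxentropic scheme with a finite dictionary if and only if $\lambda_*=0$.*

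*(ii) There is an unambiguous one if and only if $\lambda_*=0$ and $A_0$ is integrally cyclic.*

*Proof.* For a finite dictionary, $T_n=0$ for large $n$. If also $\Delta=0$, Lemma 3 forces $\lambda_*=0$. Lemma 7 gives the other necessary condition in (ii). Sufficiency follows from Lemma 5(i), (ii) and Lemma 6. ∎

> **Example 3: Counting twice can be necessary.** Give distinct labels to the six edges of the graph with
> $$A=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$
> The eigenvalues are $3$ and $-1$, so a finite dictionary achieves capacity. Explicitly, $v=(1,2)$, $(u_{1,1},u_{1,2})=(1,0)$ and $(u_{2,1},u_{2,2})=(\frac12,\frac32)$ form a schedule with $K=0$. However, $A\equiv I\pmod2$, so $A$ is not integrally cyclic. Every maxentropic scheme with a finite dictionary counts twice.
>
> For ternary strings without equal neighbors, $-1$ is an eigenvalue of geometric multiplicity two. For this constraint, as for $S_k$ with $k\ge4$, no finite dictionary achieves capacity with any filter.

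Finally, we bound the loss when the dictionary is finite and $\lambda_*>0$.

**Theorem 3.** *Let $S$ be irreducible and of almost finite type, with $\mathsf C>0$.*

*(i) If $\lambda_*>0$, every scheme with filter radius $r$ and blocks of length at most $L$ satisfies $\Delta\ge cL^{-4}(\lambda_*/\lambda)^{4L}$, where $c>0$ depends only on $S$ and $r$.*

*Now let $\lambda_*>1$, $\gamma=\mathsf C/\ln\lambda_*-1$ and $\epsilon>0$.*

*(ii) For each $r$ and all large $N$, every scheme with filter radius $r$ and dictionary size at most $N$ satisfies $\Delta\ge N^{-4\gamma-\epsilon}$.*

*(iii) There is one filter for which, for all large $N$, some unambiguous scheme with dictionary size at most $N$ satisfies $\Delta\le N^{-\gamma+\epsilon}$.*

*Proof.* (i) We have $\tau_L=0$ and hence $T_{2L}=0$. Apply (3) with $n=2L$.

(ii) We may assume $\Delta\le\mathsf C/2$. The output entropy rate is at most $\mathrm H(p)/\ell\le(\ln N)/\ell$, so $\ell=O(\ln N)$.

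If $i$ consecutive positions contain no boundary, they carry one of at most $N$ unfiltered strings. Each of these determines at least $i-2r$ output symbols. Lemma 1(ii) gives
$$\tau_i\le\min\{1,\ cN\lambda^{-i}+i\Delta\}.$$
Therefore $\tau_i\tau_j\le c^2N^2\lambda^{-i-j}+(i+j)\Delta$, and
$$T_n=O(nN^2\lambda^{-n}+n^2\Delta).$$
Fix $\epsilon'>0$ and take $n=\lceil(2+\epsilon')\ln N/\ln\lambda_*\rceil$. Then $N^2\lambda^{-n}\le N^{-\epsilon'}(\lambda_*/\lambda)^n$. For large $N$, the contribution of this term is absorbed by the left-hand side of (3). What remains is
$$N^{-(2+\epsilon')\gamma}=O\bigl((\ln N)^3\sqrt\Delta\bigr).$$
Choosing $\epsilon'<\epsilon/(2\gamma)$ proves (ii).

(iii) Choose $\beta\in(\lambda_*,\lambda)$ with $\mathsf C/\ln\beta-1>\gamma-\epsilon$. Take a scheme constructed in the proof of Theorem 1 with $Q(\mathcal Y)<\ln\beta$. Keep its filter, keep the blocks of length at most $L=\lfloor\ln N/\ln\beta\rfloor$, and renormalize their probabilities.

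For large $N$, the new dictionary has size at most $N$. The discarded probability is $q=O((\beta/\lambda)^L)$. The entropy per mean length of the new blocks is at least $\mathsf C+\ln(1-q)$. The output has the same entropy rate, since one boundary and its index allow the blocks to be recovered with bounded delay. Hence $\Delta=O(q)=O(N^{1-\mathsf C/\ln\beta})$. ∎

## VI. Conclusions

For irreducible almost-finite-type constraints with unit weights and positive capacity, we determined how far the IID block construction of [1] extends when a sliding-block filter is allowed. Although that construction uses no matrix theory, its limits are set by the eigenvalues of the Shannon cover. A finite dictionary suffices exactly when $\lambda_*=0$, and the growth rates of capacity-achieving dictionaries have infimum $\ln\max\{1,\lambda_*\}$. Counting twice does not lower this infimum, but it can decide whether a finite dictionary exists.

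Two questions remain open. Theorem 3 determines the exponent of the gap only up to a factor of four. Also, our constructions apply to every irreducible regular constraint of positive capacity, whereas our lower bounds use almost finite type.
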